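# On Foundations of Dimension Reduction with Discrete Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regressions in which each of $p$ predictors takes $q$ equally spaced values, and the mean of a bounded response vector is an unknown Lipschitz, non-periodic function of a fixed number $d$ of linear combinations. For large $p$ the central subspace does not exist, even approximately. The minimum dimension-reduction subspace is nevertheless almost unique. If every predictor configuration is possible, then all but an exponentially small fraction of subspaces are identified up to an angle $q^{-(1+o(1))p/d}$, and this exponent is exact for the least favorable link.

We also determine the minimax rate of estimation under an unknown, dependent design with bounded covariance and a latent independence structure. Over subspaces whose least common denominator is at least $D$, with $\sqrt p\le D\le e^{cp}$, the rate is $\sqrt{p/n}+1/D$. Typical subspaces are therefore estimable at the parametric rate up to exponentially large sample sizes, with no continuous predictor and no linearity condition.

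## 1 Introduction

Take a regression of a response $Y$ on a predictor vector $X\in\mathbb R^p$, observed through $n$ independent copies of $(Y,X)$. A subspace $S$ is a dimension-reduction subspace (DRS) when $Y$ is independent of $X$ given the projection $P_SX$. Chiaromonte and Cook (1997) base regression graphics on the central subspace $S_{Y|X}$, a DRS contained in all the others. They treat its existence for predictors with a density, and state without details that discrete predictors can be handled similarly. They also give an example, on a sphere, with a unique DRS of minimum dimension but no central subspace. They expect little progress when the central subspace is missing.

This article concerns predictors that are all discrete, such as genotypes or test items. Almost every linear combination is then one-to-one on the support, so almost every line is a DRS (Bierens and Hartog 1988). The literature has responded in four ways.

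- One can require a continuous predictor (Ichimura 1993, Horowitz and Härdle 1996).
- One can accept set identification (Manski 1988, Komarova 2013).
- One can leave the discrete predictors unreduced (Chiaromonte, Cook and Li 2002), or model them parametrically (Cook and Li 2009).
- One can rely on approximate normality of projections (Hall and Li 1993, Leeb 2013). The resulting error bounds contain a term that does not decrease with $n$ and is at best a power of $1/p$ (Ai et al. 2014, Goldstein and Wei 2019).

We show that, for Lipschitz links and many predictors, the sphere example describes the typical discrete regression. There is no central subspace, but the minimum DRS is determined with exponential accuracy. It can be estimated at the parametric rate from two-dimensional residual plots.

Section 2 sets up the problem and shows what fails. Section 3 determines how accurately the minimum DRS is identified. Section 4 constructs an estimator, and Section 5 shows that its rate is optimal. Section 6 is a discussion, and the proofs are in Section 7.

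## 2 Sufficient dimension reduction on a grid

Throughout, $X$ has support $\Omega=\{0,\dots,q-1\}^p$ with $q\ge2$, and $Y\in[0,1]^\ell$. A *basis* of a $d$-dimensional subspace is a $d\times p$ matrix whose orthonormal rows span it. We write $Q_S=I-P_S$. For subspaces of equal dimension, $\angle(S,T)=\|P_S-P_T\|$ is the sine of their largest principal angle. Fractions of subspaces refer to the uniform distribution.

**Definition 2.1** *A subspace $T$ is an $L$-DRS if $E(Y|X=x)=g(P_Tx)$ on $\Omega$ for some $L$-Lipschitz link $g:T\to[0,1]^\ell$.*

If $Y$ is the indicator vector of a categorical response, an $L$-DRS is exactly a DRS with $L$-Lipschitz class probabilities. For a general response, let $Y$ list finitely many bounded transformations of it. Our uniqueness results then apply to every DRS through which their means are $L$-Lipschitz.

The letters $c,C$ denote positive constants. They may depend on $q,d,\ell,L$, on the family $\mathcal F$ below, and on the design constants of Section 4. They never depend on $p$, $n$ or the subspace.

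### 2.1 Non-existence of $S_{Y|X}$

Bounding the Lipschitz constant does not restore the central subspace.

**Proposition 2.1** *Let $S$ be an $L$-DRS of dimension $d$, and let $p$ be large. For every unit vector $a\in S$ there is a $3q^2L$-DRS of dimension $d+1$ whose distance from $a$ is at least $1/2$.*

Hence the $3q^2L$-DRS's intersect in $\{0\}$. A nested search, which discards directions while preserving sufficiency, can lose $S$ along the way. We therefore compare $S$ with subspaces of its own dimension.

### 2.2 Two necessary restrictions on the link

Some bound on the Lipschitz constant is still needed.

**Proposition 2.2** *Let $S$ be an $L$-DRS of dimension $d$, and let $0<\epsilon\le c$. Every $d$-dimensional subspace is within angle $C\epsilon$ of a $(Cp/\epsilon)$-DRS.*

Periods must also be excluded. If $f(\cdot+v)=f$ with $v\ne0$, then $f(Ax)=f((A+ve_1')x)$ on $\Omega$. A link that is constant in some direction has periods, so excluding periods also excludes redundant indices.

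**Definition 2.2** *A family $\mathcal F$ of $L$-Lipschitz links $\mathbb R^d\to[0,1]^\ell$ is admissible if it is closed under pointwise limits and no member has a non-zero period.*

Any single Lipschitz link without periods forms an admissible family. A larger example is the family $\mathcal F_\lambda$ of all $L$-Lipschitz links with
$$E|f(N+v)-f(N)|\ge\lambda\quad\text{for all }|v|\ge1,$$
where $N$ is standard normal in $\mathbb R^d$ and $\lambda>0$.

For the lower bounds, fix a non-constant $L/2$-Lipschitz link $f_0$ that has values in $[1/4,3/4]^\ell$ and is constant outside a ball. The displayed expectation for $f_0$ is positive and continuous in $v$, with a positive limit at infinity. Thus $f_0\in\mathcal F_{2\lambda_0}$ for some $\lambda_0>0$.

From now on $\mathcal F$ is admissible, and
$$E(Y|X=x)=f(A(x-m)),\qquad f\in\mathcal F,\quad A\text{ a basis of }S. \tag{1}$$
The point $m$ fixes the origin of the link. It is the center of $\Omega$ in Section 3, and $E(X)$ afterwards.

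## 3 Identification of the minimum DRS

In this section only the support of $X$ matters. The dependence among the predictors is arbitrary.

**Definition 3.1** *The identification radius $r(S)$ is the supremum of $\angle(S,T)$ over all regressions (1) and all their $d$-dimensional $L$-DRS's $T$.*

If $r(S)<1$, there is no $L$-DRS of dimension below $d$, since one could be enlarged by directions orthogonal to $S$. Thus $d$ is identified as well.

### 3.1 A bound for every subspace

The obstacle to identification is arithmetic. When the coefficients are integer multiples of a common unit, the sufficient view has gaps, and the link can absorb a small tilt of $S$. We measure this with the least common denominator of Rudelson and Vershynin (2009). Let $\|\xi\|_*$ be the distance from $\xi\in\mathbb R^p$ to $2\pi\mathbb Z^p$. Let $\gamma$ be the small absolute constant chosen in the proof of Proposition 3.1.

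**Definition 3.2** *The least common denominator $D(S)$ is the largest $R$ such that*
$$\|\xi\|_*\ge\gamma\min(|\xi|,\sqrt p)\quad\text{for all }\xi\in S\text{ with }|\xi|\le R. \tag{2}$$

For example, $D(S)\ge\sqrt p$ if every unit vector in $S$ has at least $\gamma^2$ of its squared length on coordinates of size at most $\pi/\sqrt p$. Typical values are far larger, by a standard net argument.

**Proposition 3.1** *For large $p$, all but a fraction $e^{-cp}$ of the $d$-dimensional subspaces satisfy (2) with $R=e^{p/d}$, even with $4\gamma$ in place of $\gamma$.*

**Theorem 3.1** *There is a constant $c_1>0$ such that every $d$-dimensional subspace satisfies*
$$r(S)\le\frac{C}{\min\{D(S),e^{c_1p}\}}.$$

No arithmetic condition is placed on the competing subspace $T$.

### 3.2 The exact exponent for typical subspaces

**Theorem 3.2** *Fix $\epsilon\in(0,1)$. For large $p$, all but an exponentially small fraction of the $d$-dimensional subspaces have the following properties.*

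1. $r(S)\le q^{-(1-\epsilon)p/d}$.
2. *If $\mathcal F=\mathcal F_\lambda$ with $\lambda\le\lambda_0$, then $r(S)\ge q^{-(1+\epsilon)p/d}$. In fact, for a suitable link, every subspace within this angle of $S$ is an $L$-DRS.*

The number $q^{-p/d}$ is the spacing of $q^p$ points spread evenly over a $d$-dimensional view. That random subset sums are exponentially dense is classical (Lueker 1998). What we need in addition is that they remain dense after conditioning on further linear combinations, chosen with knowledge of $S$. We can then move alternately along approximate fibers of $P_S$ and $P_T$. This is a discrete version of the chain argument in Lemma 7.1 of Chiaromonte and Cook (1997).

## 4 Residual views for the minimum DRS

Estimation requires a condition on the design.

**Assumption 4.1 (Design)** *$\operatorname{Var}(X)\preceq KI$. There is a latent variable $Z$, given which the coordinates of $X$ are independent and take each of their $q$ values with probability at least $\delta>0$.*

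Neither $Z$ nor the law of $X$ is known. The latent variable condition covers independent predictors, and arbitrary predictors recorded with independent misclassification.

It also covers pairwise Markov random fields of bounded degree whose potentials are bounded above and away from zero. This follows from an edge decomposition in the style of Edwards and Sokal (1988). Put $\Pi=(1-\epsilon)I+\epsilon\mathbf{11}'/q$. For small $\epsilon$, each edge potential is a matrix $\Pi\Psi\Pi$ in which $\Psi$ has positive entries. Take for $Z$ the summation indices in these products.

### 4.1 The estimator

Fix a smooth radial function $\kappa:\mathbb R^d\to[0,1]$ that equals 1 on $|t|\le1/2$ and 0 on $|t|\ge1$. Put
$$k_R(u)=(2\pi)^{-d}\int\kappa(t/R)e^{it'u}\,dt,\qquad \tau=\min\{(n/p)^{1/(2d+8)},\ \sqrt p/4\}.$$
For a subspace $T$ with basis $B$, form the density-weighted residuals
$$\hat R_a=\frac1n\sum_{b=1}^nk_\tau(B(X_a-X_b))(Y_a-Y_b),$$
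and set
$$\hat J(B,\eta)=\frac1n\sum_{a=1}^n\hat R_ae^{i\eta'X_a},\qquad \hat{\mathcal J}(T)=\sup_{\eta\in\mathbb R^p}e^{-|\eta|^2}|\hat J(B,\eta)|.$$
The criterion does not depend on the basis or on the origin of $X$. It measures the largest trend in the plots of the residuals against one linear combination of the predictors. Related statistics are used for specification testing by Bierens (1982) and by Delgado and González Manteiga (2001).

Call $T$ a *candidate* if $D(T)\ge\sqrt p$. Let $\hat S$ minimize $\hat{\mathcal J}$ over the compact set of $d$-dimensional candidates. The estimator does not use $L$, $\mathcal F$, $K$, $\delta$ or the value of $D(S)$.

### 4.2 Its accuracy

**Theorem 4.1** *There is $c_1>0$ with the following property. Suppose that (1) and Assumption 4.1 hold, and that $D(S)\ge D$ with $\sqrt p\le D\le e^{c_1p}$. For every $\alpha>0$, with probability at least $1-\alpha$,*
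$$\angle(\hat S,S)\le C_\alpha\Big(\sqrt{\frac pn}+\frac1D\Big).$$

Together with Proposition 3.1, this gives the following.

**Corollary 4.1** *Under (1) and Assumption 4.1, for large $p$ and all but a fraction $e^{-cp}$ of subspaces, the error is $O_P(\sqrt{p/n})$ uniformly in $n\le e^{2c_1p}$. The exceptional set depends neither on the link nor on the design.*

The dimension need not be known. Let $\hat{\mathcal J}_k$ and $\tau_k$ be the quantities above in dimension $k$. Let $\hat d$ be the least $k\ge1$ for which some $k$-dimensional candidate has $\hat{\mathcal J}_k\le\tau_k^{-1/2}$.

**Proposition 4.1** *Under the conditions of Theorem 4.1, $P(\hat d=d)\to1$ as $p\to\infty$ and $n/p\to\infty$.*

## 5 Closing the gap

Neither term in Theorem 4.1 can be improved, even when the design is known.

**Theorem 5.1** *Let $X$ be uniform on $\Omega$, and let $\mathcal F=\mathcal F_\lambda$ with $\lambda\le\lambda_0$. Let $p$ be large, $n\ge p$ and $\sqrt p\le D\le e^{c_1p}$.*

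1. *Some subspace with $D(S)\ge D$ has $r(S)\ge c/D$.*
2. *For every estimator $\tilde S$, there is a regression (1) with $D(S)\ge D$ under which, with probability at least $1/2$,*
$$\angle(\tilde S,S)\ge c\Big(\sqrt{\frac pn}+\frac1D\Big).$$

So discreteness does not affect the minimax rate until $n$ is of order $pD^2$. Beyond that point, more data do not improve it.

## 6 Discussion

With discrete predictors, two roles of the central subspace come apart. No subspace is contained in all Lipschitz reductions, but there is still a sharply determined object of inference. The error floor found by normal approximation is real for highly regular coefficients, where $D$ is of order $\sqrt p$. For typical coefficients it can be made exponentially small. Klartag and Sodin (2011) exploit a related contrast to improve the Berry–Esseen theorem.

The results have limits. The parameters $d$, $q$ and $L$ are fixed, and the constants come from compactness, so they are not explicit. The bounds are uninformative when $S$ contains a vector supported on a few predictors, since $D(S)$ is then bounded. The estimator involves global optimization, and we make no claim about its running time. Finally, the exact exponent is established for identification only. For estimation we obtain an exponentially small floor with a smaller exponent.

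## 7 Justifications

Given a basis $A$ of $S$ and a subspace $T$ with $\theta=\angle(S,T)>0$, aligning principal vectors gives a basis of $T$ of the form
$$B=A+\theta W,\qquad \|W\|\le2,\quad \|WQ_S\|=1. \tag{3}$$
By the Arzelà–Ascoli theorem, every sequence in $\mathcal F$ has a subsequence converging locally uniformly in $\mathcal F$.

We generate a uniform subspace as the row space of a $d\times p$ matrix $G$ with independent $N(0,1/p)$ entries. Its singular values lie in $[1/2,2]$ except with probability $e^{-cp}$.

### 7.1 Elementary results

**Proof of Proposition 2.1.** Choose $i\ne j$ with $|Ae_i|^2,|Ae_j|^2\le d/(p-1)$, and put $v=Aa$. Let $T$ be spanned by the rows of $A+ve_i'$ and by $e_i+qe_j$.

On $\Omega$, the coordinate $x_i$ is a $q$-Lipschitz function of $x_i+qx_j$. Hence $Ax=(A+ve_i')x-vx_i$ is a $3q^2$-Lipschitz function of $P_Tx$.

If $e_i$ and $e_j$ were orthogonal to $S$, the vector $a-e_i+e_j/q$ would be orthogonal to $T$. The distance from $a$ to $T$ would then be at least $2/3$. The relevant inner products converge to this configuration as $p\to\infty$. $\square$

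**Proof of Proposition 2.2.** Let $B$ be a basis of the given subspace. Round its entries to multiples of $h=\epsilon/\sqrt p$, obtaining $B_0$. Put $B_1=B_0+\beta A$ with $\beta=h/(4q\sqrt p)$. Then $\|B_1-B\|\le C\epsilon$.

On $\Omega$ we have $B_0x\in h\mathbb Z^d$ and $|\beta Ax|\le h/4$. A 1-Lipschitz triangular wave of period $h$, applied to each coordinate, therefore recovers $\beta Ax$ from $B_1x$. $\square$

**Proof of Proposition 3.1.** The inequality is trivial for $|\xi|\le\pi$. For $|t|\ge1$ put $\mu(t)=\min(|t|,\sqrt p)$. Modulo $2\pi$, the coordinates of $G't$ are independent, with density at most $C\sqrt p/\mu(t)$. A ball of radius $R$ in $\mathbb R^p$ has volume at most $(CR/\sqrt p)^p$. These constants are absolute, so for a small absolute $\gamma\le1/4$,
$$P\{\|G't\|_*\le20\gamma\mu(t)\}\le(C\gamma)^p\le e^{-2p}.$$
The annulus $1\le|t|\le2e^{p/d}$ has a $\gamma$-net with at most $Ce^p$ points. A union bound and $\|G\|\le2$ give
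$$\|G't\|_*\ge8\gamma\mu(t)\ge4\gamma\min(|G't|,\sqrt p)$$
throughout the annulus. $\square$

### 7.2 Limits of projected predictors

From now on $X$ satisfies Assumption 4.1, and we translate $X$ and $\Omega$ so that $E(X)=0$. Put $\chi(\xi)=Ee^{i\xi'X}$ and
$$K^{B,R}_\eta(u)=E[k_R(BX-u)e^{i\eta'X}]=(2\pi)^{-d}\int\kappa(t/R)\chi(\eta+B't)e^{-it'u}\,dt. \tag{4}$$
We have $\int k_R=1$, $\int|k_R|\le C$ and $\int|u||k_R(u)|\,du\le C/R$. Hence, for Lipschitz $F$,
$$\Big|E[F(BX)e^{i\eta'X}]-\int FK_\eta^{B,R}\Big|\le C\operatorname{Lip}(F)/R. \tag{5}$$

**Lemma 7.1** *We have $|\nabla\chi(\xi)|\le Ce^{-c\|\xi\|_*^2}$. There is also $c_2\in(0,1]$ such that, for a basis $A$ of any $S$ and for $|t|\le D(S)$,*
$$|\chi(\eta+A't)|\le\Lambda(\eta)\omega(t),\qquad \Lambda(\eta)=e^{|\eta|^2/2},\quad \omega(t)=e^{-c_2\min(|t|^2,p)}. \tag{6}$$

**Proof.** Symmetrization gives $|E(e^{ixX_j}|Z)|^2\le1-2\delta^2(1-\cos x)$. Multiply over $j$ and average over $Z$. This yields $|\chi(\xi)|\le e^{-c_0\|\xi\|_*^2}$, where we may take $c_0\le1/2$. Now (6) follows from (2) and $\|\xi+\eta\|_*^2\ge\|\xi\|_*^2/2-|\eta|^2$.

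For a unit vector $w$ and $0<h\le1$, Taylor's formula gives
$$|w'\nabla\chi(\xi)|\le\frac{|\chi(\xi+hw)|+|\chi(\xi)|}{h}+\frac{Kh}2.$$
Choose $h=e^{-c_0\|\xi\|_*^2/4}$. $\square$

We take $c_1=c_2/(256d)$. For $1\le D\le e^{c_1p}$ and $R\ge0$,
$$\int_{R\le|t|\le D}(1+|t|)\omega(t)\,dt\le C\big(e^{-c_2R^2/2}+D^{-2}\big). \tag{7}$$

The next lemma takes the place of convexity of the support.

**Lemma 7.2** *Consider a sequence of designs satisfying Assumption 4.1 with fixed constants, with $p\to\infty$ and $D(S)\to\infty$. Let $W$ be $d\times p$ with $\|W\|\le2$ and $\|WQ_S\|=1$. Suppose $(U_p,V_p)=(AX,WX)$ converges in law to $(U,V)$.*

*If a Borel set $\mathcal E$ has $P\{(U,V)\in\mathcal E\}=1$, then there are a matrix $H$ and vectors $v_1\ne v_2$ such that*
$$(u,Hu+v_j)\in\mathcal E\quad\text{for Lebesgue almost every }u,\qquad j=1,2.$$

**Proof.** Put $R=\min(D(S),\sqrt p)$. Let $a_i,w_i$ be the columns of $A,W$, and let $\mathcal I=\{i:|a_i|^2+|w_i|^2\le1/R\}$. At most $5dR$ indices lie outside $\mathcal I$. For a unit vector $t$, applying (2) to $RA't$ gives
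$$\gamma^2R^2\le R^2\sum_{i\in\mathcal I}(t'a_i)^2+5\pi^2dR.$$
Hence eventually $\sum_{i\in\mathcal I}a_ia_i'\succeq(\gamma^2/2)I$.

The conditional laws $\nu_p$ of $(U_p,V_p)$ given $Z$ are random measures with tight means, so they form a tight sequence. Pass to a subsequence and a Skorokhod representation in which $\nu_p\to\nu$ almost surely. Then $E\nu$ is the law of $(U,V)$. Fix a realization with $\nu_p\to\nu$ and $\nu(\mathcal E)=1$. Each $\nu_p$ is the law of $\sum_i(a_i,w_i)X_i$, for independent $X_i$ bounded by $q$ and with variances at least $\delta^2$.

By Lindeberg's theorem, along a further subsequence, the centered sum over $\mathcal I$ tends to a normal vector $(N_U,N_V)$ with $\operatorname{Var}(N_U)$ non-singular. The remainder is tight and independent of that sum. So $\nu$ is the law of $(N_U,N_V)$ plus an independent vector.

Choose $H$ so that $N_V-HN_U$ is independent of $N_U$. Under $\nu$, the pair $(U-N_U,V-HU)$ is independent of $N_U$. Therefore $U$ has an everywhere positive density given $V-HU$.

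Moreover, $V-HU$ is not constant under $\nu$. It is the limit of $(W-HA)X$, which has bounded fourth central moments and total variance at least
$$\delta^2\|W-HA\|^2\ge\delta^2\|WQ_S\|^2=\delta^2.$$
Fubini's theorem now supplies two distinct values $v_1,v_2$ of $V-HU$ with the stated property. $\square$

**Lemma 7.3** *Let $(U,V)$ be as in Lemma 7.2, and let $f\in\mathcal F$. None of the following holds almost surely.*

(a) *$f(U)$ is a measurable function of $U+\theta V$, for some $\theta>0$.*

(b) *$f(U)$ is a measurable function of fewer than $d$ coordinates of $V$.*

(c) *$U$ has a density, and $\nabla f(U)V$ is a measurable function of $U$.*

**Proof.** Apply Lemma 7.2 to the set on which the asserted identity holds.

In case (a), $f(u)=g(Mu+\theta v_j)$ for almost every $u$, where $M=I+\theta H$. If $M$ is singular, every vector in its kernel is a period of $f$. Otherwise $\theta M^{-1}(v_1-v_2)$ is a period.

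Case (b) is the singular case again. In case (c), $\nabla f(u)(v_1-v_2)=0$ almost everywhere, so $v_1-v_2$ is a period. $\square$

### 7.3 Identification results

Since $r(S)$ depends only on the support, we may take $X$ uniform on $\Omega$.

**Lemma 7.4** *Let $p\to\infty$, $D(S)\to\infty$ and $R_p\to\infty$ along a sequence. Suppose that, for every bounded sequence of vectors $w\in\mathbb R^p$,*
$$\lim_{R\to\infty}\limsup_p\int_{R\le|t|\le R_p}|\chi(A't+w)|^2\,dt=0. \tag{8}$$
*Then $R_p\,r(S)$ is bounded.*

**Proof.** Suppose not. By (3), along a subsequence,
$$f_p(U_p)=g_p(U_p+\theta V_p),\qquad \theta R_p\to\infty,$$
with $f_p\in\mathcal F$ and $g_p$ an $L$-Lipschitz link. We may assume that $f_p\to f$, that $g_p$ and $\theta$ converge, and that $(U_p,V_p)\to(U,V)$ in law. A positive limit of $\theta$ contradicts Lemma 7.3(a). Thus $\theta\to0$.

*Transfer to the limit law.* Fix $s\in\mathbb R^d$. By (8) and bounded convergence, $\kappa(t/R_p)\chi(A't+W's)$ tends to $Ee^{i(t'U+s'V)}$ in $L^2(dt)$. Plancherel's theorem and (5) give
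$$E[F_p(U_p)e^{is'V_p}]-E[F_p(U)e^{is'V}]\to0 \tag{9}$$
whenever $F_p$ is bounded in $L^2$ and $\operatorname{Lip}(F_p)=o(R_p)$.

Let $\phi\ge0$ be Lipschitz with compact support, and put
$$h_p(u,v)=\phi(u,v)\min\{1,|f_p(u)-g_p(u+\theta v)|/\theta\}.$$
Its Lipschitz constant is $O(1)$ in $v$, and $O(1/\theta)=o(R_p)$ in $u$. Convolution in $v$ with $k_b$ changes it by $O(1/b)$. The convolution has the form $\int_{|s|\le b}F_{p,s}(u)e^{is'v}\,ds$, where the $F_{p,s}$ are uniformly bounded and satisfy the conditions for (9).

Let $p\to\infty$, and then $b\to\infty$. We get $Eh_p(U,V)-Eh_p(U_p,V_p)\to0$. The second expectation is zero. Therefore
$$\{f_p(U)-g_p(U+\theta V)\}/\theta\to0$$
in probability, and almost surely along a subsequence.

*The chain.* Apply Lemma 7.2 to the set on which this convergence holds. With $M_p=I+\theta H$,
$$e_{p,j}(u)=\{f_p(u)-g_p(M_pu+\theta v_j)\}/\theta\to0$$
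for almost every $u$ and $j=1,2$. Put $z_p=M_p^{-1}(v_1-v_2)$. Then
$$\{f_p(u+\theta z_p)-f_p(u)\}/\theta=e_{p,2}(u+\theta z_p)-e_{p,1}(u).$$
The right side tends to zero locally in measure. The left side is uniformly bounded, and tends to $\nabla f\,(v_1-v_2)$ as a distribution. So $v_1-v_2$ is a period of $f$, a contradiction. $\square$

**Proof of Theorem 3.1.** Put $R_p=\min\{D(S),e^{c_1p}\}$. If the theorem failed, $R_p\,r(S)\to\infty$ along some sequence. Since $r(S)\le1$, both $R_p$ and $p$ would diverge. Then (6) and (7) give (8), contradicting Lemma 7.4. $\square$

**Proof of Theorem 3.2, part 1.** Let $\varphi$ be the characteristic function of one coordinate of $X$, and put
$$\Phi(\xi)=\prod_{i=1}^p(|\varphi(\xi_i)|+p^{-1/4}).$$
We have
$$|\varphi(x+y)|\le|\varphi(x)|+q|y|\le(|\varphi(x)|+p^{-1/4})(1+qp^{1/4}|y|).$$
Hence, simultaneously for all $w$,
$$|\chi(\xi+w)|\le e^{q|w|p^{3/4}}\Phi(\xi). \tag{10}$$

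For standard normal $N$, symmetrization gives $E|\varphi(\sigma N)|^2\le1/q+e^{-\sigma^2/2}$. So for $|t|\ge p$,
$$E\Phi(G't)^2\le(1/q+e^{-p/2}+3p^{-1/4})^p\le q^{-p}e^{Cp^{3/4}}.$$
Put $R_p=q^{(1-\epsilon/2)p/d}$, integrate over $p\le|t|\le2R_p$, and apply Markov's inequality. Outside an exponentially small set of subspaces,
$$\int_{2p\le|t|\le R_p}\Phi(A't)^2\,dt\le q^{-\epsilon p/4}.$$
Remove also the exceptional set of Proposition 3.1.

Every sequence of remaining subspaces satisfies (8): use (6) and (7) for $|t|\le2p$, and (10) beyond. Lemma 7.4 shows that $R_p\,r(S)$ is uniformly bounded on them. $\square$

**Proof of Theorem 3.2, part 2.** We first show that the projected grid has only small clusters. Put $\rho_1=q^{-(1+\epsilon/2)p/d}$, $j=\lceil4/\epsilon\rceil$ and $k_0=q^{j-1}$.

An affine space of dimension $j-1$ contains at most $k_0$ points of $\Omega$, because some $j-1$ coordinates determine the rest (Odlyzko 1988). Suppose $A$ maps more than $k_0$ points into a ball of radius $\rho_1$. Then there are affinely independent $x_0,\dots,x_j\in\Omega$ with $|G(x_l-x_0)|\le4\rho_1$ for all $l$. The differences are integer vectors, so their Gram determinant is at least 1. The probability that such points exist is therefore at most
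$$q^{p(j+1)}(C\sqrt p\,\rho_1)^{jd}\le q^{-p+o(p)}.$$
Assume that they do not exist.

Put $\rho=q^{1-(1+\epsilon)p/d}\sqrt p$, and start with a ball of radius $\rho$ around each $Ax$, $x\in\Omega$. Whenever the $p$-fold enlargements of two balls meet, replace both by the $3p$-fold enlargement of the larger one. This contains both balls.

A ball formed from $k$ original balls has radius at most $(3p)^{k-1}\rho$. The first ball formed from more than $k_0$ would have radius at most $(3p)^{2k_0}\rho\le\rho_1$, which is excluded. The process thus ends with balls of radius at most $\rho_1$ whose $p$-fold enlargements are disjoint.

On the enlargement of a final ball of radius $b$, let $\psi$ be the radial map that sends distance $s$ from the center to $p(s-b)_+/(p-1)$. Let $\psi$ be the identity elsewhere. Then $\psi$ is $p/(p-1)$-Lipschitz, moves points by at most $\rho_1$, and is constant on each original ball. Hence $f=f_0\circ\psi\in\mathcal F_\lambda$ for large $p$.

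If $\angle(S,T)\le q^{-(1+\epsilon)p/d}$, the basis (3) satisfies $|Bx-Ax|\le\rho$ on $\Omega$. So $f(Bx)=f(Ax)$ there. $\square$

### 7.4 Estimation results

**Proof of Theorem 4.1.** Write $s_n=\sqrt{p/n}$ and $K_\eta^B=K_\eta^{B,\tau}$. We may assume that $\tau$ exceeds any given constant. Otherwise $n/p$ or $p$ is bounded, and the theorem is trivial.

The population version of $\hat J$ is
$$J(B,\eta)=E\big[f(AX)\{e^{i\eta'X}K_0^B(BX)-K_\eta^B(BX)\}\big], \tag{11}$$
and we put $\mathcal J(T)=\sup_\eta e^{-|\eta|^2}|J(B,\eta)|$. For a candidate, (4) and (6) bound the supremum, the Lipschitz constant and the $L^2$ norm of $K_\eta^B$ by $C\Lambda(\eta)$.

*Step 1: the criterion is small at $S$.* By (6), (7) and the choice of $c_1$,
$$\|K_\eta^{A,D}-K_\eta^A\|_2\le C\Lambda(\eta)\big(e^{-c_2\tau^2/16}+1/D\big)\le C\Lambda(\eta)(s_n+1/D).$$
Apply (5) with $R=D$ to both terms of $J(A,\eta)$. Each equals $\int fK_0^AK_\eta^A$ up to $C\Lambda(\eta)(s_n+1/D)$. Thus
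$$\mathcal J(S)\le C(s_n+1/D). \tag{12}$$

*Step 2: the criterion separates subspaces.* We claim that, for large $\tau$, every candidate satisfies
$$\mathcal J(T)+\mathcal J(S)\ge c\,\angle(S,T). \tag{13}$$
Otherwise there is a sequence of problems with $\tau\to\infty$ and $\{\mathcal J(T)+\mathcal J(S)\}/\theta\to0$, where $\theta=\angle(S,T)$. Use (3), and pass to a subsequence along which $\theta$, the links and the law of $(U_p,V_p)$ converge. Call the limiting link $f$.

Fix $t_0,s_0\in\mathbb R^d$. Put $\eta=A't_0+W's_0$ and $\zeta=e^{i(t_0'U+s_0'V)}$.

Suppose first that the limit of $\theta$ is positive, and put $\bar U=U+\theta V$ with this limit. By (4), (6) and dominated convergence, $K^B_\eta$ converges uniformly to the density of $E[\zeta;\bar U\in du]$. Let $\bar\rho$ be the density of $\bar U$. The limit of (11) is
$$E\big[\bar\rho(\bar U)\{f(U)-E(f(U)|\bar U)\}\zeta\big].$$
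This vanishes for all $t_0,s_0$, contradicting Lemma 7.3(a).

Suppose next that $\theta\to0$. Let $\rho_\zeta$ and $\sigma_\zeta$ be the densities of $E[\zeta;U\in du]$ and $E[V\zeta;U\in du]$. By Lemma 7.1 their Fourier transforms have Gaussian decay. So they exist, and they and their derivatives are bounded and square integrable. Write $\rho,\sigma$ when $\zeta=1$.

By (4),
$$\frac{K_\eta^B(u+\theta v)-K_\eta^A(u)}\theta=(2\pi)^{-d}\!\int\kappa(t/\tau)e^{-it'u}\,\frac{\chi(\eta+B't)e^{-i\theta t'v}-\chi(\eta+A't)}\theta\,dt.$$
For $|t|\le\tau$, the segment from $\eta+A't$ to $\eta+B't$ stays at distance at least $(\gamma-2\theta)|t|-|\eta|$ from $2\pi\mathbb Z^p$. Lemma 7.1 therefore bounds the integrand by a constant times $(1+|v|)e^{-c|t|^2}$.

The second moments of $V_p$ are bounded, so the fraction in the integrand tends to $E[\zeta e^{it'U}\,it'(V-v)]$. Hence the left side is $O(1+|v|)$, and converges locally uniformly to
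$$v'\nabla\rho_\zeta(u)-\operatorname{div}\sigma_\zeta(u).$$
Substituting in (11), and using uniform integrability,
$$\begin{aligned}\frac{J(B,\eta)-J(A,\eta)}\theta&\to\int f\,\{\sigma_\zeta'\nabla\rho-\rho_\zeta\operatorname{div}\sigma-\sigma'\nabla\rho_\zeta+\rho\operatorname{div}\sigma_\zeta\}\\&=\int f\,\operatorname{div}(\rho\sigma_\zeta-\rho_\zeta\sigma)\\&=-E\big[\nabla f(U)\{\rho(U)V-\sigma(U)\}\zeta\big].\end{aligned}$$
This vanishes for all $t_0,s_0$. Thus $\nabla f(U)V$ is a function of $U$, contradicting Lemma 7.3(c). This proves (13).

*Step 3: sampling error.* Let $\mathbb P_n-\mathbb P$ denote empirical minus population expectation. Suppose $\phi(y,z)$ is bounded by a constant and is $b$-Lipschitz in $z\in\mathbb R^{d+1}$. Then
$$E\sup_{\|M\|\le1}|(\mathbb P_n-\mathbb P)\phi(Y,MX)|\le C(1+b)s_n. \tag{14}$$
This follows from symmetrization, the vector contraction inequality (Maurer 2016), and $E|X|^2\le q^2p$.

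Let $\chi_Y(\xi)=EYe^{i\xi'X}$. Let $\Delta$ and $\Delta_Y$ be the errors of the empirical versions of $\chi$ and $\chi_Y$. Applying (14) on dyadic shells shows that
$$\Xi_0=\sup_\xi(1+|\xi|)^{-2}(|\Delta(\xi)|+|\Delta_Y(\xi)|)$$
has $E\Xi_0\le Cs_n$. Moreover,
$$J(B,\eta)=(2\pi)^{-d}\int\kappa(t/\tau)\{\chi_Y(\eta+B't)\chi(-B't)-\chi(\eta+B't)\chi_Y(-B't)\}\,dt, \tag{15}$$
and $\hat J$ is given by the same formula with the empirical transforms.

Expand $\hat J-J$. The terms containing two errors are at most $C\Lambda(\eta)\tau^{d+4}\Xi_0^2$. By (6), the terms containing $\chi$ and $\Delta_Y$ are at most $C\Lambda(\eta)\Xi_0$. The two remaining terms have the form
$$(2\pi)^{-d}\int\kappa(t/\tau)\,\chi_Y(\eta_1+B't)\,\Delta(\eta_2-B't)\,dt, \tag{16}$$
with $(\eta_1,\eta_2)$ equal to $(\eta,0)$ or $(0,\eta)$. They need more care, since $\chi_Y$ may decay slowly.

Choose $B$ as in (3), and put $f_1=f*k_{D/4}$. In (16), replace $\chi_Y(\eta_1+B't)$ by $E[f_1(AX)e^{it'AX}e^{i\eta_1'X}]$. This changes the factor by at most $C(\theta\tau+1/D)$. It changes (16) by at most $C\Lambda(\eta)\tau^{d+3}\Xi_0(\theta+1/D)$.

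Since $\tau\le D/4$, the function $f_1(u)e^{it'u}$ is unchanged by convolution with $k_D$. The new factor therefore equals $\int f_1(u)e^{it'u}K_{\eta_1}^{A,D}(u)\,du$. Integrating over $t$, and then inserting (4), turns the modified (16) into
$$(2\pi)^{-d}\int\kappa(s/D)\,\chi(\eta_1+A's)\,(\mathbb P_n-\mathbb P)[e^{i\eta_2'X}F_s(BX)]\,ds.$$
Here $F_s=k_\tau*(f_1e^{-is'\cdot})$ is bounded by $C$ and is $C(1+|s|)$-Lipschitz. It depends on neither $B$ nor $\eta$. By (6), the last display is at most $C\Lambda(\eta)\Xi_1$, where
$$\Xi_1=\int_{|s|\le D}\omega(s)\sup_{B,\xi}\frac{|(\mathbb P_n-\mathbb P)[e^{i\xi'X}F_s(BX)]|}{(1+|\xi|)^2}\,ds.$$
By (14) and (7), $E\Xi_1\le Cs_n$.

With probability at least $1-\alpha$, we have $\Xi_0+\Xi_1\le Cs_n/\alpha$. Since $\tau^{d+4}s_n\le1$, on this event all candidates satisfy
$$|\hat{\mathcal J}(T)-\mathcal J(T)|\le C_\alpha\{s_n+1/D+\angle(S,T)/\tau\}. \tag{17}$$

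*Step 4: conclusion.* We have $\hat{\mathcal J}(\hat S)\le\hat{\mathcal J}(S)$. So (12), (13) and (17) give
$$c\,\angle(S,\hat S)\le C_\alpha\{s_n+1/D+\angle(S,\hat S)/\tau\}.$$
For large $\tau$, the last term is absorbed on the left. $\square$

**Proof of Proposition 4.1.** By (12) and (17), $\hat{\mathcal J}_d(S)=O_P(1/\tau_d)$. Hence $\hat d\le d$ with probability tending to one.

Let $k<d$. Formula (15) gives
$$\sup_T|\hat{\mathcal J}_k(T)-\mathcal J_k(T)|\le C\tau_k^{k+2}\Xi_0=o_P(1).$$
It remains to bound $\mathcal J_k$ away from zero on the candidates. Suppose that $\mathcal J_k(T)\to0$ along a sequence. Complete a basis $B$ of $T$ to a $d\times p$ matrix $W$, using orthonormal rows orthogonal to $S+T$. The first case of Step 2, with $\bar U$ the limit of $BX$, makes $f(U)$ a function of the first $k$ coordinates of $V$. This contradicts Lemma 7.3(b). $\square$

### 7.5 The lower bounds

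**Proof of Theorem 5.1.** Let the coordinates of $Y$ be conditionally independent Bernoulli variables, so that (1) determines the joint law.

*The term $1/D$.* Let $A_0$ be a basis of a subspace given by Proposition 3.1. Put $h=\beta/D$, where $\beta$ is a small constant. Round the entries of $A_0$ to multiples of $h$, obtaining $A_1$. Choose $j$ so that $e_j$ is at distance at least $1/2$ from the row space of $A_1$. Add $h/(8q)$ to entry $(1,j)$ of $A_1$, obtaining $A_2$. The row spaces $S_1,S_2$ then satisfy $\angle(S_1,S_2)\ge c/D$.

Since $D\ge\sqrt p$, for $l=1,2$ and $|t|\le2D$,
$$|(A_l-A_0)'t|\le Ch\sqrt p\,|t|\le C\beta\min(|t|,\sqrt p).$$
For small $\beta$, the margin $4\gamma$ in Proposition 3.1 gives $D(S_l)\ge D$.

The points $A_1x$ lie on a translate of $h\mathbb Z^d$, and $|A_2x-A_1x|\le h/8$. Let $\psi$ act on each coordinate by collapsing the $h/8$-neighborhood of each lattice value to that value, and interpolating linearly in between. Then $\psi$ is $4/3$-Lipschitz, and
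$$f_0(\psi(A_1x))=f_0(\psi(A_2x))\quad\text{on }\Omega.$$
In orthonormal bases, the two links are $f_0\circ\psi\circ(A_lA_l')^{1/2}$. For small $\beta$ they are $L$-Lipschitz. They are also uniformly within $C\beta$ of $f_0$, because $f_0$ is constant outside a ball. So both belong to $\mathcal F_\lambda$.

This proves part 1. The two regressions have the same joint law. Any estimator therefore errs by at least $\angle(S_1,S_2)/2$, with probability at least $1/2$, under one of them.

*The term $\sqrt{p/n}$.* For $\epsilon\le1$, a ball of radius $\epsilon$ in the metric $\angle$ has uniform measure between $(c\epsilon)^{d(p-d)}$ and $(C\epsilon)^{d(p-d)}$ (Szarek 1982). By Proposition 3.1 and averaging, the subspaces with $D(S)\ge D$ fill at least half of some such ball. Comparing volumes, this ball contains at least $e^p$ of them at mutual angles at least $c\epsilon$.

By (3), they have bases within $2\epsilon$ of a common basis. Use the link $f_0$ for all of them. Its values lie in $[1/4,3/4]^\ell$, so any two of the sample laws have Kullback–Leibler divergence at most $Cn\epsilon^2$. Take $\epsilon$ to be a small multiple of $\sqrt{p/n}$. Fano's inequality gives an error of at least $c\epsilon$, with probability at least $1/2$, under one of these laws.

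The larger of the two lower bounds proves part 2. $\square$
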